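\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\T}{^{\top}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bN}{\mathbf{N}}
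\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bO}{\boldsymbol{\Omega}}
\newcommand{\bG}{\boldsymbol{\Gamma}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{center}
{\LARGE\bf On the closed-form estimation of\\[1mm] unified skew-normal distributions}\\[5mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent We give a closed-form estimator of all the parameters of the unified skew-normal distribution, including the number $m$ of latent variables, whenever its $d\times m$ skewness matrix has full column rank. The estimator uses the sample moments up to order eight, whatever $d$ and $m$ are, and evaluates no normal integral. It is root-$n$ consistent up to a permutation of the latent variables, with sample size and computing cost polynomial in $d$ and in a condition number. One scoring step makes it efficient. We also determine the range of such formulae. When $m>d$, no algebraic formula in the moments of order at most $m-d+1$ recovers even one parameter, whereas order $2^{m-d+4}$ suffices near almost every parameter value. Hence, closed-form recovery from moments of bounded order is possible exactly when $m-d$ is bounded above.
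\end{abstract}

\noindent\emph{Keywords:} Algebraic independence, Hidden truncation, Latent variable, Method of moments, Polynomial time, Unified skew-normal distribution.

\section{The Unified Skew-Normal Distribution and Its Estimation}

\subsection{The background}

The unified skew-normal (SUN) distribution of \citet{AA06} is the law of a $d$-dimensional normal vector that is observed only when $m$ latent normal variables, correlated with it, exceed certain thresholds. Its probabilistic properties are well understood; see \citet[Chapter~7]{AC14}. Much less is known about how to fit it when $m>1$. The likelihood involves $m$-dimensional normal integrals, and the weighted-moment methods of \citet{FNA09} and \citet{GA12} concern restricted sub-models.

\citet{WAAG23} pointed out that permuting the latent variables changes the parameters but not the distribution. They proposed constraints that remove this ambiguity and left the inferential problem for later work; \citet{WKAG23} discuss the same issue for the unified skew-$t$. We are not aware of any estimator of the unrestricted SUN with a guarantee on both its error and its computing cost.

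Such guarantees exist for two neighbouring problems. In the first one, the truncation acts on the observed vector itself. \citet{LMZ24} estimate in polynomial time a normal distribution truncated to one unknown half-space or to an axis-aligned box. \citet{LSSW26} obtain the optimal sample size for one half-space, and also treat two orthogonal half-spaces when the covariance is the identity. Stein's method of moments has been applied to truncated distributions by \citet{FGS23} and in \citet{GAT26}, using test functions that vanish on the boundary of the support. A SUN density, however, is smooth and positive everywhere, so there is no boundary to work with. The second problem is independent component analysis with unknown normal noise \citep{AGMS12}. It relates to the SUN only when the latent variables are uncorrelated.

Two general ideas are borrowed here. One is to obtain an unknown polynomial or differential operator from the null space of a matrix of moments, as in \citet{LP14} and \citet{BJL19}, where the order of the moments grows with the degree of the boundary. The other is to find a hidden change of coordinates by diagonalizing a random infinitesimal symmetry, as in \citet{K12}.

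\subsection{Basic facts and the present aim}

Let
\[
\begin{pmatrix}\bU_0\\ \bU_1\end{pmatrix}\sim{\cal N}_{m+d}\left(\0,\begin{pmatrix}\bG&\bB\T\\ \bB&\bO\end{pmatrix}\right),
\qquad \bY=\bxi+(\bU_1\mid\bU_0+\btau>\0),
\]
where $m\ge1$, the joint covariance matrix is positive definite and $\bG$ is a correlation matrix. Then $\bY\sim{\cal SUN}_{d,m}(\bxi,\bO,\bD,\btau,\bG)$ with $\bD=\diag(\bO)^{-1/2}\bB$. We work with $\bth=(\bxi,\bO,\bB,\btau,\bG)$, whose free entries range over an open convex set $\Theta_{d,m}$, and denote the columns of $\bB$ by $\bb_1,\dots,\bb_m$. Write $\phi_m(\cdot\,;\bG)$ and $G=\Phi_m(\cdot\,;\bG)$ for the density and distribution function of $\bU_0$. The density and moment generating function of $\bY$ are
\begin{align}
f(\by)&=\phi_d(\by-\bxi;\bO)\,\Phi_m\{\btau+\bB\T\bO^{-1}(\by-\bxi);\bG-\bB\T\bO^{-1}\bB\}/G(\btau),\label{pdf}\\
M(\bt)&=M_0(\bt)\,G(\btau+\bB\T\bt)/G(\btau),\qquad M_0(\bt)=\exp(\bxi\T\bt+\bt\T\bO\bt/2).\label{mgf}
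\end{align}
The moments are $\mu_\alpha=\E(\bY^\alpha)=\partial^\alpha M(\0)$, in multi-index notation. For a permutation matrix $\bP$, the parameter $\bth_\bP=(\bxi,\bO,\bB\bP\T,\bP\btau,\bP\bG\bP\T)$ gives the same distribution as $\bth$ \citep{WAAG23}. Errors are therefore measured by $\dist(\bth',\bth)=\min_\bP\|\bth'_\bP-\bth\|$.

The selected latent vector is $\bV=(\bU_0+\btau\mid\bU_0+\btau>\0)$. For $S\subseteq\{1,\dots,m\}$, let $q_S$ be the density of $\bV_S$, extended continuously to the closed orthant, and let $G_S=(\prod_{i\in S}\partial_i)G$. Since $G(\bs)=\int_{\bv>\0}\phi_m(\bv-\bs;\bG)\,\mathrm{d}\bv$, we have
\[
p_S:=G_S(\btau)/G(\btau)=q_S(\0)>0 .
\]
Thus, $p_i$ and $p_{ij}$ measure how strongly one constraint, or a pair of constraints, binds. When $\bB$ has rank $m$, with smallest singular value $\sigma_m(\bB)$, define the condition number
\[
\kappa=\max\Big\{2,\ \|\bxi\|,\ \|\bO\|,\ \|\btau\|,\ \|\bG^{-1}\|,\ 1/\sigma_m(\bB),\ \max_{1\le|S|\le2}1/p_S\Big\}.
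\]
It is finite for every such $\bth$.

Section~\ref{full} constructs an estimator of $m$ and $\bth$ for every SUN with $\bB$ of rank $m$, and bounds its error by a fixed power of $d\kappa$ times $n^{-1/2}$. Section~\ref{over} shows that, for closed-form estimators based on moments of bounded order, the restriction $m\le d$ can be relaxed only by an additive constant. Section~\ref{further} deals with identifiability constraints, efficiency and the size of $\kappa$.

\section{Closed-Form Estimation of the SUN under Full Column Rank}\label{full}

Throughout this section $\bB$ has rank $m$. Suppose first that $d=m$. Let ${\cal D}_k$ be the real span of the differential operators $\bt^\alpha\partial^\beta$ with $|\alpha|+|\beta|\le k$, equipped with the Euclidean norm of the coefficients. Define two vectors of operators in ${\cal D}_1$ by
\begin{equation}
\bA=\bB^{-1}(\nabla-\bxi-\bO\bt),\qquad \bX=\btau+\bB\T\bt+\bG\bA .\label{XA}
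\end{equation}
These relations can be solved for $\bt$ and $\nabla$, so $1,X_1,\dots,X_m,A_1,\dots,A_m$ is a basis of ${\cal D}_1$. With $[L,L']=LL'-L'L$, the symmetry of $\bO$ and $\bG$ gives
\begin{equation}
[A_i,A_j]=[X_i,X_j]=0,\qquad [A_i,X_i]=1,\qquad [A_i,X_j]=0\quad(i\ne j).\label{comm}
\end{equation}

To interpret these operators, associate with a tempered generalized function $w$ on $\R^m$ the function
\[
M[w](\bt)=\frac{M_0(\bt)}{G(\btau)}\int w(\bv)\,\phi_m(\bv-\btau-\bB\T\bt;\bG)\,\mathrm{d}\bv .
\]
Integration by parts and the identity
\begin{equation}
(\bs+\bG\nabla_\bs)\,\phi_m(\bv-\bs;\bG)=\bv\,\phi_m(\bv-\bs;\bG)\label{gauss}
\end{equation}
show that
\begin{equation}
A_iM[w]=M[\partial_iw],\qquad X_iM[w]=M[v_iw].\label{inter}
\end{equation}
Now $M=M[w]$ for $w(\bv)=\prod_ih(v_i)$, where $h$ is the indicator of $(0,\infty)$. The derivative of $h$ is the Dirac mass $\delta$, and $v\delta=0$. Therefore,
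\begin{equation}
X_iA_iM=0,\qquad i=1,\dots,m.\label{ann}
\end{equation}
Let ${\cal H}\subset{\cal D}_2$ be the span of these $m$ operators. For $D=\sum_i\lambda_iX_iA_i$, relations (\ref{comm}) give
\begin{equation}
[D,X_i]=\lambda_iX_i,\qquad [D,A_i]=-\lambda_iA_i,\qquad [D,1]=0.\label{eig}
\end{equation}
Hence, a single typical element of ${\cal H}$ reveals the $X_i$ and $A_i$ as eigenvectors, and the parameters can be read from (\ref{XA}). The permutation ambiguity appears only as the freedom to list the eigenvalues in any order.

It remains to find ${\cal H}$ from data. Let $\bJ$ be the matrix of the linear map
\[
{\cal D}_2\ni D\longmapsto\{\partial^\gamma(DM)(\0)\}_{|\gamma|\le6}.
\]
Its entry in row $\gamma$ and column $\bt^\alpha\partial^\beta$ is $\{\gamma!/(\gamma-\alpha)!\}\,\mu_{\gamma-\alpha+\beta}$ if $\gamma\ge\alpha$, and zero otherwise. It involves only moments of order at most eight. The key fact, Lemma~\ref{kernel} below, is that the null space of $\bJ$ is exactly ${\cal H}$, for every $m$ and without exceptional parameter values.

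We write $a\lesssim b$, or $b\gtrsim a$, if $a\le(d\kappa)^Cb$ for an absolute constant $C$. The first lemma holds for any $d\ge m$.

\begin{lemma}\label{bounds}
We have $\|\bB\|\lesssim1$, $\E\|\bV\|^{16}\lesssim1$ and $\E\|\bY\|^{16}\lesssim1$. Moreover, for $i\ne j$ and $a,b\in\R$,
\[
\E V_i\gtrsim1,\quad \E(V_i^2V_j^2)\gtrsim1,\quad \int_0^\infty x^2q_{ij}(x,0)\,\mathrm{d}x\gtrsim1,\quad \E\{V_i^3(a+bV_i)^2\}\gtrsim a^2+b^2 .
\]
\end{lemma}

\begin{proof}
First, $\|\bB\|^2\le\|\bO\|\,\|\bG\|\le\kappa m$. The vector field $\|\bv\|^{14}\phi_m(\bv-\btau;\bG)\,\bv$ is tangent to the faces of the orthant, so the divergence theorem gives
\[
\E\{\|\bV\|^{14}\,\bV\T\bG^{-1}(\bV-\btau)\}=(m+14)\,\E\|\bV\|^{14}.
\]
Put $\rho^{16}=\E\|\bV\|^{16}$. Since $\bG^{-1}\ge\bI_m/m$, H\"older's inequality yields $\rho^2/m\le\kappa^2\rho+m+14$, so $\rho\lesssim1$. The vector $\bY$ is the sum of $\bxi+\bB\bG^{-1}(\bV-\btau)$ and an independent centred normal vector with covariance at most $\bO$. This proves the upper bounds.

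Next, write $\phi_m$ as the integral of its derivative in $v_i$, or in $v_i$ and $v_j$. With $\bu=\bG^{-1}(\bV-\btau)$, this gives $q_i\le\E|u_i|$ and $q_{ij}\le\E|u_iu_j-(\bG^{-1})_{ij}|$. Hence, there is $c$ with $1\le c\lesssim1$ that bounds all the $q_i$, $q_{ij}$ and $\E V_i$. Each $V_i$ exceeds $1/(4c)$ with probability at least $3/4$, which proves the first two lower bounds. The function $q_{ij}(\cdot,0)$ is at most $c$ and has integral $p_j$, so the third quantity is at least $p_j^3/(3c^2)$.

Finally, let $a^2+b^2=1$. If $|b|\le1/(4c)$, then $|a+bV_i|\ge1/4$ on the event $V_i\le2c$, which has probability at least $1/2$. Otherwise, $a+bV_i$ has density at most $4c^2$, so $|a+bV_i|\ge1/(16c^2)$ with probability at least $1/2$. In both cases, intersecting with the event $V_i>1/(4c)$ gives the last bound.
\end{proof}

\begin{lemma}\label{kernel}
Let $d=m$. Then:
\begin{itemize}
\item[(a)] the null space of $\bJ$ is ${\cal H}$, and the non-zero singular values of $\bJ$ are $\gtrsim1$;
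\item[(b)] $\|D\|\lesssim\max_{|\gamma|\le3}|\partial^\gamma(DM)(\0)|$ for every $D\in{\cal D}_1$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By (\ref{ann}), $\bJ$ vanishes on ${\cal H}$. Take $D\in{\cal D}_2$ and put $\eta=\|\bJ D\|$. After subtracting an element of ${\cal H}$, we can write
\[
D=c_0+\sum_i(a_iX_i+a_i'X_i^2+b_iA_i+b_i'A_i^2)+\sum_{i<j}(a_{ij}X_iX_j+c_{ij}A_iA_j)+\sum_{i\ne j}b_{ij}X_iA_j ,
\]
and we set $a_{ji}=a_{ij}$, $c_{ji}=c_{ij}$. Since $\|X_i\|,\|A_i\|\lesssim1$, it suffices to show that all these coefficients are $\lesssim\eta$ in absolute value.

If $Q$ is a product of at most six of the $X_i$ and $A_i$, then $\langle Q\rangle:=(QDM)(\0)$ satisfies $|\langle Q\rangle|\lesssim\eta$. We use the operators $Q_{il}=X_i^lA_i$. By (\ref{inter}), each term of $DM$ is a multiple of $M[w]$, where $w$ is a product of $m$ univariate factors, and $Q_{il}$ applies $v^l\partial$ to the $i$th factor. The result is as follows:
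\[
\begin{array}{l|ccccc}
 &h&vh&v^2h&\delta&\delta'\\ \hline
l=1&0&vh&2v^2h&-\delta&-2\delta'\\
l=2&0&v^2h&2v^3h&0&2\delta\\
l=3,4&0&v^lh&2v^{l+1}h&0&0
\end{array}
\]
The first column shows that $Q_{il}$ removes every term of $DM$ that does not involve the index $i$. This is why the order of the moments does not grow with $m$. For $i\ne j$, the table gives
\begin{align*}
\langle Q_{i2}Q_{j2}\rangle&=a_{ij}\E(V_i^2V_j^2),\\
\langle Q_{i2}Q_{j1}\rangle&=a_{ij}\E(V_i^2V_j)-b_{ij}\int_0^\infty x^2q_{ij}(x,0)\,\mathrm{d}x,\\
\langle Q_{i1}Q_{j1}\rangle&=a_{ij}\E(V_iV_j)-b_{ij}\int_0^\infty xq_{ij}(x,0)\,\mathrm{d}x-b_{ji}\int_0^\infty xq_{ij}(0,x)\,\mathrm{d}x+c_{ij}p_{ij}.
\end{align*}
Every expectation or integral here is the value at $\0$ of a product of at most four of the $X_i$ and $A_i$ applied to $M$, so it is $\lesssim1$. By Lemma~\ref{bounds} and $p_{ij}\ge1/\kappa$, the three lines give in turn $|a_{ij}|\lesssim\eta$, $|b_{ij}|\lesssim\eta$ and $|c_{ij}|\lesssim\eta$.

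Delete these mixed terms from $D$. Since $\|\bJ\|\lesssim1$, the remaining operator still has $\|\bJ D\|\lesssim\eta$, and for it
\begin{align*}
\langle Q_{il}\rangle&=a_i\E V_i^l+2a_i'\E V_i^{l+1},\qquad l=3,4,\\
\langle Q_{i2}\rangle&=a_i\E V_i^2+2a_i'\E V_i^3+2b_i'p_i,\\
\langle Q_{i1}\rangle&=a_i\E V_i+2a_i'\E V_i^2-2b_i'(A_i^2M)(\0)-b_ip_i .
\end{align*}
The first line implies $\E\{V_i^3(a_i+2a_i'V_i)^2\}=a_i\langle Q_{i3}\rangle+2a_i'\langle Q_{i4}\rangle$, so $|a_i|+|a_i'|\lesssim\eta$ by Lemma~\ref{bounds}. The second line then bounds $b_i'$, the third bounds $b_i$, and $\langle1\rangle$ bounds $c_0$.

(b) Only $c_0$, $a_i$ and $b_i$ are now present. They are bounded through $\langle Q_{i2}\rangle$, $\langle Q_{i1}\rangle$ and $\langle1\rangle$, which involve derivatives of $DM$ of order at most three.
\end{proof}

The next lemma reduces the case $d\ge m$ to the case $d=m$. Let $\bmu$ and $\bS$ be the mean and covariance matrix of $\bY$. Let $\bT$ be the $d\times(d^2+d^3)$ matrix whose $a$th row lists the cumulants $\mathrm{cum}(Y_a,Y_b,Y_c)$ and $\mathrm{cum}(Y_a,Y_b,Y_c,Y_e)$.

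\begin{lemma}\label{reduce}
The matrices $\bT$ and $\bB$ have the same column space, and $\sigma_m(\bT)\gtrsim1$. If the columns of $\bR$ are an orthonormal basis of this space, then $\bW=\bR\T\bY$ is ${\cal SUN}_{m,m}$ with parameters $\bxi_W=\bR\T\bxi$, $\bO_W=\bR\T\bO\bR$, $\bB_W=\bR\T\bB$, $\btau$ and $\bG$. Its condition number is at most $\kappa$, and
\begin{equation}
\bB=\bR\bB_W,\qquad \bxi=\bmu+\bR(\bxi_W-\bR\T\bmu),\qquad \bO=\bS+\bR(\bO_W-\bR\T\bS\bR)\bR\T.\label{lift}
\end{equation}
\end{lemma}

\begin{proof}
Let $\bR$ be an orthonormal basis of the column space of $\bB$. The statements about $\bW$ follow from (\ref{mgf}). With $\psi=\log G$, we have $\bmu-\bxi=\bB\nabla\psi(\btau)$ and $\bS-\bO=\bB\nabla^2\psi(\btau)\bB\T$, which gives (\ref{lift}). By (\ref{mgf}) again, $\bY$ and $\bR\bW$ have the same cumulants of order three and higher. It therefore suffices to bound $\sigma_m(\bT)$ when $d=m$.

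For a unit vector $\bu$, the operator $D=\bu\T(\nabla-\bmu-\bS\bt)$ has norm at least one, and $DM=M\,\bu\T(\nabla\log M-\bmu-\bS\bt)$. The factor multiplying $M$ vanishes at $\0$ together with its gradient, and its second and third derivatives there are the entries of $\bu\T\bT$. Lemma~\ref{kernel}(b) gives $1\lesssim\|\bu\T\bT\|$.
\end{proof}

The estimator takes as input approximations $\hat\mu_\alpha$ of the moments with $|\alpha|\le8$, and a threshold $\zeta>0$.
\begin{itemize}
\item[1)] Compute $\hat\bmu$, $\hat\bS$ and $\hat\bT$. Let $\hat m$ be the number of singular values of $\hat\bT$ above $\zeta$, and $\hat\bR$ the matrix of the corresponding left singular vectors. Convert the input into moments of $\hat\bR\T\bY$, to be used in steps 2) and 3).
\item[2)] Form $\hat\bJ$. Draw a standard normal element $g$ of ${\cal D}_2$, and let $\hat D$ be its projection on the span of the $\hat m$ right singular vectors of $\hat\bJ$ with the smallest singular values.
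\item[3)] Diagonalize the map $L\mapsto[\hat D,L]$ on ${\cal D}_1$. For $i=1,\dots,\hat m$, take unit eigenvectors for the $i$th largest and the $i$th smallest eigenvalue. Name them $L$ and $L'$ in such a way that $|(LL'M)(\0)|<|(L'LM)(\0)|$. Rescale $L$ to $X_i^\circ$ and $L'$ to $A_i^\circ$ so that $(X_i^\circ M)(\0)=1$ and $[A_i^\circ,X_i^\circ]=1$.
\item[4)] Write $\bX^\circ=\bx+\bF_1\bt+\bF_2\nabla$ and $\bA^\circ=\ba+\bH_1\bt+\bH_2\nabla$. Put $\bC=\bF_2\bH_2^{-1}$, $\bN=\diag(\bC)^{-1/2}$ and
\begin{gather*}
\hat\bG=\bN\bC\bN,\qquad \hat\btau=\bN(\bx-\bC\ba),\\
\hat\bB_W=\bH_2^{-1}\bN,\qquad \hat\bxi_W=-\bH_2^{-1}\ba,\qquad \hat\bO_W=-\bH_2^{-1}\bH_1 .
\end{gather*}
Symmetrize $\hat\bG$ and $\hat\bO_W$, and obtain $\hat\bth$ from (\ref{lift}).
\end{itemize}
If a step is undefined, the output is arbitrary. The sample moments of $n$ observations take $O(nd^8)$ operations. The rest consists of two singular value decompositions, one eigendecomposition and a number of further operations polynomial in $d$. The following is the main result of the paper.

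\begin{theorem}\label{main}
There is an absolute constant $C$ with the following property. Let $\bth\in\Theta_{d,m}$ with $\bB$ of rank $m$, let $0<\varepsilon<1$, and put $K=(d\kappa/\varepsilon)^C$.
\begin{itemize}
\item[(a)] If $\max_{|\alpha|\le8}|\hat\mu_\alpha-\mu_\alpha|\le\eta$ and $K\eta\le\zeta\le1/K$, then, with probability at least $1-\varepsilon$ over $g$, we have $\hat m=m$ and $\dist(\hat\bth,\bth)\le K\eta$.
\item[(b)] If the $\hat\mu_\alpha$ are the sample moments of $n\ge K$ independent observations and $\zeta=n^{-1/4}$, then, with probability at least $1-\varepsilon$,
\[
\hat m=m\qquad\text{and}\qquad\dist(\hat\bth,\bth)\le Kn^{-1/2}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
In this proof, $\lesssim$ may also hide a fixed power of $1/\varepsilon$.

(a) We have $\eta\le K^{-2}$, so a large enough $C$ makes all the perturbations below smaller than the relevant gaps. Since $\|\hat\bT-\bT\|\lesssim\eta$, Lemma~\ref{reduce} and the perturbation bounds for singular values and singular subspaces \citep{SS90} give $\hat m=m$ and $\|\hat\bR-\bR\|\lesssim\eta$, for some orthonormal basis $\bR$ of the column space of $\bB$. This $\bR$ does not depend on $g$. The converted moments differ from those of $\bW=\bR\T\bY$ by $\lesssim\eta$. From now on, $M$, $\bJ$, $\bX$ and $\bA$ refer to $\bW$.

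By Lemma~\ref{kernel}(a), the projection in step 2) differs by $\lesssim\eta$ from the orthogonal projection on ${\cal H}$. Let $D=\sum_i\lambda_iX_iA_i$ be the projection of $g$ on ${\cal H}$. The vector $(\lambda_i)$ is centred normal, and its covariance is the inverse of the Gram matrix of the $X_iA_i$. That Gram matrix has norm $\lesssim1$, so each of the $m^2$ variables $\lambda_i$ and $\lambda_i\pm\lambda_j$ $(i<j)$ has variance $\gtrsim1$. With probability at least $1-\varepsilon$, they are all $\gtrsim1$ in absolute value and $\|g\|\lesssim1$. On this event, $\|\hat D-D\|\lesssim\eta$.

By (\ref{eig}), the map $[D,\cdot]$ is diagonal in the basis $(1,\bX,\bA)$, with eigenvalues separated by gaps $\gtrsim1$. By (\ref{XA}), the matrix of this basis and its inverse have norm $\lesssim1$. In this basis, $[\hat D,\cdot]$ is therefore a real matrix with disjoint Gershgorin discs of radius $\lesssim\eta$. Its eigenvalues are real and simple. Solving the eigenvector equations shows that the unit eigenvectors in step 3) differ by $\lesssim\eta$ from $\pm X_i/\|X_i\|$ and $\pm A_i/\|A_i\|$, correctly paired, after a permutation of the indices.

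By (\ref{ann}) and (\ref{comm}), $(X_iA_iM)(\0)=0$ and $(A_iX_iM)(\0)=1$. The two numbers compared in step 3) thus differ by $\lesssim\eta$ from $0$ and from $1/(\|X_i\|\,\|A_i\|)\gtrsim1$, and $L$ is the eigenvector close to a multiple of $X_i$. Since $(X_iM)(\0)=\E V_i$, the exact values of the rescaled operators are $X_i/\E V_i$ and $(\E V_i)A_i$. For these exact values, and with $\bN_0=\diag(\E V_1,\dots,\E V_m)$, definition (\ref{XA}) gives
\begin{gather*}
\bH_2=\bN_0\bB_W^{-1},\qquad \ba=-\bH_2\bxi_W,\qquad \bH_1=-\bH_2\bO_W,\\
\bC=\bN_0^{-1}\bG\bN_0^{-1},\qquad \bx-\bC\ba=\bN_0^{-1}\btau .
\end{gather*}
As $\bG$ has unit diagonal, $\bN=\bN_0$, and step 4) returns the true parameters. By Lemma~\ref{bounds}, all the quantities in steps 3) and 4) have norm $\lesssim1$, and so do the inverses of those that are inverted. The error therefore stays $\lesssim\eta$.

(b) By Lemma~\ref{bounds} and Chebyshev's inequality, with probability at least $1-\varepsilon/2$ all the sample moments have error $\lesssim n^{-1/2}$. Apply (a) with $\varepsilon/2$ and enlarge $C$.
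\end{proof}

\begin{corollary}\label{ident}
Two SUN distributions on $\R^d$ whose skewness matrices have full column rank share their moments up to order eight if and only if they have the same $m$ and their parameters differ by a permutation of the latent variables.
\end{corollary}

\begin{proof}
The `if' part is due to \citet{WAAG23}. For the converse, apply Theorem~\ref{main}(a) to both parameters, with $\eta=0$, $\varepsilon=1/3$ and a small common $\zeta$. Some $g$ succeeds for both.
\end{proof}

\section{More Latent Than Observed Variables}\label{over}

Let now $r=m-d\ge1$. The number of moments of order at most $k$ grows like $d^k$, so a count of parameters would allow $m$ to grow like $d^{k/2}$. For independent latent variables, algebraic methods do recover many more than $d$ directions from fourth cumulants \citep{DCC07}. We show that correlation among the latent variables rules this out.

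We first make `closed form' precise. A map is semialgebraic if its graph is a finite union of sets defined by polynomial equations and inequalities. By the Tarski--Seidenberg theorem, this covers every finite combination of arithmetic operations, comparisons, roots, eigendecompositions and minimizations of polynomial criteria \citep{BCR98}. Write $\bmu^{(k)}(\bth)=(\mu_\alpha)_{1\le|\alpha|\le k}$. Let $k^*(d,m)$ be the least $k$ such that $\bth$ is a semialgebraic function of $\bmu^{(k)}(\bth)$ on some subset of $\Theta_{d,m}$ of positive Lebesgue measure. For fixed $g$ and $\zeta$, steps 1)--4) are of this kind, so $k^*(d,m)\le8$ whenever $m\le d$.

The function $G_S(\bs)$ is the integral of $\phi_m(\bv-\bs;\bG)$ over the face $\bv_S=\0$ of the orthant. Hence, (\ref{gauss}) gives
\begin{equation}
\partial_jG_S=G_{S\cup j}\quad(j\notin S),\qquad
\nabla_SG_S=-\bG_{SS}^{-1}\Big(\bs_SG_S+\sum_{j\notin S}\bG_{Sj}G_{S\cup j}\Big).\label{pfaff}
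\end{equation}
A system of this type was used by \citet{KT15} to compute orthant probabilities. Differentiating (\ref{mgf}) repeatedly with its help, we obtain
\begin{equation}
\bmu^{(k)}(\bth)=\bPsi\{\bth,\bp(\bth)\},\qquad \bPsi(\bth,\bp)=\bPsi_0(\bth)+\bPsi_1(\bth)\bp,\label{Psi}
\end{equation}
where $\bp=(p_S)_{1\le|S|\le k}$, and $\bPsi_0$, $\bPsi_1$ are rational functions without poles in $\Theta_{d,m}$. At $\bG=\bI_m$, the second rule in (\ref{pfaff}) reads $\partial_iG_S=-s_iG_S$ for $i\in S$. Column $S$ of $\bPsi_1$ then lists the derivatives at $\0$ of
\begin{equation}
M_0(\bt)\prod_{i\in S}\gamma_i(\bb_i\T\bt),\qquad \gamma_i(x)=\frac{\Phi(\tau_i+x)-\Phi(\tau_i)}{\phi(\tau_i)}=x+O(x^2).\label{cols}
\end{equation}

The next lemma says that, from the algebraic point of view, the $p_S$ are additional free parameters. Its proof uses the classical device of differentiating a minimal relation.

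\begin{lemma}\label{indep}
No non-zero polynomial in $\bth$ and $\{p_S(\bth):S\ne\emptyset\}$ vanishes on a subset of $\Theta_{d,m}$ of positive measure.
\end{lemma}

\begin{proof}
For $\bw\in\R^m$, put $e_S=\bw_S\T\bG_{SS}^{-1}\bw_S$ and $c_{Sj}=w_j-\bG_{jS}\bG_{SS}^{-1}\bw_S$, with $e_\emptyset=0$ and $c_{\emptyset j}=w_j$. By (\ref{pfaff}), the functions $g_S(x)=G_S(x\bw)$ satisfy
\begin{equation}
g_S'=-xe_Sg_S+\sum_{j\notin S}c_{Sj}g_{S\cup j}.\label{ode}
\end{equation}
Expand $e_T$ around $\bG=\bI_m$. For $S=\{i_1,\dots,i_l\}$, the monomial $w_{i_1}\Gamma_{i_1i_2}\cdots\Gamma_{i_{l-1}i_l}w_{i_l}$ occurs in $e_T$ exactly when $T\supseteq S$. By considering a maximal set in a linear relation, we see that the $e_S$ with $S\ne\emptyset$ are linearly independent functions of $(\bw,\bG)$. Their values are thus linearly independent over $\mathbb{Q}$ for almost every $(\bw,\bG)$. In that case $c_{Sj}\ne0$ for $j\notin S$, since $e_{S\cup j}-e_S$ is a multiple of $c_{Sj}^2$.

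Suppose that a polynomial as in the statement exists. By analyticity, it vanishes on all of $\Theta_{d,m}$. Set $\btau=x\bw$, fix $\bw$ and the other parameters outside a suitable null set, and multiply by a power of $g_\emptyset$. We obtain a non-zero homogeneous polynomial in indeterminates $z_S$, with coefficients in $\R(x)$, that vanishes at $z_S=g_S$. Call any homogeneous polynomial of the same degree with this vanishing property a relation. Extend $\mathrm{d}/\mathrm{d}x$ to the $z_S$ by rule (\ref{ode}), so that the derivative of a relation is a relation.

Give the monomial $z^n=\prod_Sz_S^{n_S}$ the weight $\sum_Sn_S|S|$, and put $e(n)=\sum_Sn_Se_S$. Distinct monomials of equal degree have distinct $e(n)$. The derivative of $u(x)z^n$ is $\{u'-xe(n)u\}z^n$ plus terms of weight one higher. Order the monomials by increasing weight, breaking ties arbitrarily. Choose a non-zero relation $P$ whose first monomial $z^n$ comes as late as possible, and scale it so that $z^n$ has coefficient one. The relation $P'+xe(n)P$ contains only later monomials, so it is zero.

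Consequently, the coefficient $u$ in $P$ of another monomial $z^{\tilde n}$ of the same weight satisfies $u'=x\{e(\tilde n)-e(n)\}u$. Being rational, it is zero. Next, $z^n$ is not a power of $z_{\{1,\dots,m\}}$, because then $P=z^n$, whereas $g_{\{1,\dots,m\}}>0$. So there are $S$ with $n_S>0$ and $j\notin S$. The coefficient $u$ of $z^nz_{S\cup j}/z_S$ in $P$ then satisfies
\[
u'-x(e_{S\cup j}-e_S)u+n_Sc_{Sj}=0 .
\]
This equation has no rational solution. A real or complex pole of $u$ would give $u'$ a pole of higher order, a non-zero polynomial $u$ would make the middle term dominate, and $u=0$ is excluded by $c_{Sj}\ne0$.
\end{proof}

\begin{lemma}\label{forms}
Suppose that any $d$ columns of $\bB$ are linearly independent. The products $\ell_S(\bt)=\prod_{i\in S}\bb_i\T\bt$ with $|S|=j$ span the forms of degree $j$ if $j\le r+1$, and are linearly independent if $j\ge r+1$.
\end{lemma}

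\begin{proof}
Let $j=r+1$. At a non-zero point orthogonal to the $d-1$ columns outside $S$, all the products vanish except $\ell_S$. They are therefore independent, and their number $\binom{d+j-1}{j}$ is the dimension of the space of forms. The other cases follow by deleting columns or adding columns in general position.
\end{proof}

For the last lemma, fix vectors $\bb_1^\circ,\dots,\bb_m^\circ$ of which any $d$ are linearly independent, and let $\bb_i=s_i\bb_i^\circ$. Put $d_0=\min(d,2)$. For a set $T$ of $r+d_0$ indices, the subspace ${\cal E}_T=\{\bt:\bt\perp\bb_i^\circ\text{ for all }i\notin T\}$ has dimension $d_0$. With $F_i=\Phi(\tau_i+\bb_i\T\bt)$, $f_i=\phi(\tau_i+\bb_i\T\bt)$ and $F_S=\prod_{i\in S}F_i$, consider on ${\cal E}_T$ the functions
\begin{equation}
\sum_{S\subseteq T}a_SF_S+P(\bt)F_T+\sum_{i\in T}L_i(\bt)f_iF_{T\setminus i}+\sum_{\{i,j\}\subseteq T}c_{ij}f_if_jF_{T\setminus\{i,j\}},\label{space}
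\end{equation}
where $P$ is a polynomial of degree at most two with $P(\0)=0$, and the $L_i$ are affine. The number of coefficients is at most $2^{r+2}+5+3(r+2)+\binom{r+2}{2}\le2^{r+4}$.

\begin{lemma}\label{jets}
For almost every $(\bs,\btau)$ and every $T$, a function (\ref{space}) whose derivatives of orders $0,\dots,2^{r+4}$ vanish at $\0$ has all its coefficients equal to zero.
\end{lemma}

\begin{proof}
The assertion is that a matrix analytic in $(\bs,\btau)$ has full column rank, so one example for each $T$ suffices. Take $\btau=\0$. No $\bb_i^\circ$ with $i\in T$ is orthogonal to ${\cal E}_T$. We can thus choose $\bs$ so that, for $\bu$ in an open subset of ${\cal E}_T$, the numbers $\beta_i=\bb_i\T\bu$ $(i\in T)$ are positive and the sums $\sum_{i\in S}\beta_i^2$ $(S\subseteq T)$ are distinct. On the ray $\bt=x\bu$, write $F_i=1-f_i\rho_i$, where the Mills ratio satisfies $\rho_i\sim1/(\beta_ix)$ as $x\to\infty$. Then (\ref{space}) equals
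\[
\sum_{S\subseteq T}\Big\{a_S^*+P-\sum_{i\in S}\frac{L_i}{\rho_i}+\sum_{\{i,j\}\subseteq S}\frac{c_{ij}}{\rho_i\rho_j}\Big\}\prod_{i\in S}(-f_i\rho_i),\qquad a_S^*=\sum_{S'\supseteq S}a_{S'} .
\]
Suppose that some coefficient is not zero, and choose $\bu$ so that the non-zero polynomials among $P$ and the $L_i$ remain non-zero on the ray. Among the sets $S$ whose braces contain a non-zero coefficient, take the one with the smallest $\sum_{i\in S}\beta_i^2$. Its braces reduce to $a_S^*+P$, $a_S^*-L_i/\rho_i$, $a_S^*+c_{ij}/(\rho_i\rho_j)$ or $a_S^*$, according as $|S|$ is $0$, $1$, $2$ or larger. In each case they stay away from zero as $x\to\infty$, so this term dominates all the others. Hence, the functions that span (\ref{space}) are linearly independent.

If $N$ analytic functions on a Euclidean space are linearly independent, then at some point their vectors of derivatives of orders $0,\dots,N-1$ are linearly independent; this is the generalized Wronskian criterion \citep{BD10}. Moving that point to the origin preserves the form (\ref{space}) and changes only $\btau$.
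\end{proof}

\begin{theorem}\label{barrier}
Let $r=m-d\ge1$.
\begin{itemize}
\item[(a)] Let $k\le r+1$, or let $d=1$ and $k<2^{r+1}$. Then no non-zero polynomial in $\bth$ and $\bmu^{(k)}(\bth)$ vanishes on a set of positive measure. In particular, no non-constant polynomial in $\bth$, such as $\xi_1$, is a semialgebraic function of $\bmu^{(k)}(\bth)$ on such a set.
\item[(b)] Let $k=2^{r+4}$. Then almost every point of $\Theta_{d,m}$ has a neighbourhood on which $\bth$ is a semialgebraic function of $\bmu^{(k)}(\bth)$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) We first find a point at which $\bPsi_1$ has full row rank. Take $\bG=\bI_m$, $\bB$ as in Lemma~\ref{forms}, and $\bO$ large enough that $\bth\in\Theta_{d,m}$. The Taylor series of (\ref{cols}) starts with $\ell_S$. If $k\le r+1$, then $\bPsi_1$ is block triangular, and its diagonal blocks are onto by Lemma~\ref{forms}. If $d=1$, the proof of Lemma~\ref{jets} shows that, for suitable $(\bs,\btau)$, the $2^m$ functions $F_S$ have independent vectors of derivatives of orders $0,\dots,2^m-1$ at the origin. The products $\prod_{i\in S}\gamma_i$ span the same space, and those with $S\ne\emptyset$ vanish at the origin. So $\bPsi_1$ is invertible for $k=2^m-1=2^{r+1}-1$, and the assertion for this $k$ covers the smaller ones.

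It follows that $\bp\mapsto\bPsi(\bth,\bp)$ is onto for all $\bth$ in an open set. If $P$ is a non-zero polynomial, then $P\{\bth,\bPsi(\bth,\bp)\}$ is therefore a non-zero rational function of $(\bth,\bp)$. The first claim follows from (\ref{Psi}) and Lemma~\ref{indep}. For the second, the graph of a real-valued semialgebraic function has empty interior, so it lies in the zero set of a non-zero polynomial $P(\bmu^{(k)},y)$. Substituting a non-constant polynomial in $\bth$ for $y$ leaves $P$ non-zero.

(b) Take $\bG=\bI_m$, $(\bs,\btau)$ as in Lemma~\ref{jets} with all $s_i\ne0$, and $\bO$ large. We show that the differential of $\bPsi$ at $\{\bth,\bp(\bth)\}$ is injective. Let $(\dot\bth,\dot\bp)$ be in its null space. Let $\dot M$ be the derivative of $M$ in the direction $\dot\bth$, and let $\nu_S$ be $\dot p_S$ minus the derivative of $p_S(\bth)$ in that direction. By (\ref{Psi}) and (\ref{cols}), the derivatives of orders $0,\dots,k$ of
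\begin{equation}
\frac{\dot M(\bt)}{M_0(\bt)}+\sum_{1\le|S|\le k}\nu_S\prod_{i\in S}\gamma_i(\bb_i\T\bt)\label{tangent}
\end{equation}
vanish at $\0$. The identity $\partial G/\partial\Gamma_{ij}=G_{ij}$ of \citet{P54} gives
\[
G(\btau)\frac{\dot M}{M_0}=\Big(c_0+\dot\bxi\T\bt+\tfrac12\bt\T\dot\bO\bt\Big)G+\sum_i(\dot\tau_i+\dot\bb_i\T\bt)G_i+\sum_{i<j}\dot\Gamma_{ij}G_{ij},
\]
where $c_0$ is a constant and $G$, $G_i$, $G_{ij}$ on the right are evaluated at $\btau+\bB\T\bt$. On ${\cal E}_T$, the factors $F_i$ and $f_i$ with $i\notin T$ are positive constants. Thus (\ref{tangent}) has the form (\ref{space}) there, and all its coefficients vanish.

The coefficients $c_{ij}$, as $T$ varies, give $\dot\bG=\0$. The $L_i$ then give $\dot\tau_i=0$ and $\dot\bb_i\perp{\cal E}_T$ whenever $i\in T$. Fix $r$ indices including $i$. The spaces ${\cal E}_T$ with $T$ containing them are all the $d_0$-dimensional coordinate subspaces for the basis dual to the other $d$ columns. Hence $\dot\bb_i=\0$. Now $P=0$ shows that $\dot\bxi\T\bt+\bt\T\dot\bO\bt/2$ vanishes on these coordinate subspaces, so $\dot\bth=\0$ and $\dot M=0$. The $a_S$ then give $\nu_S=0$ for $|S|\le r+1$. If some $\nu_S$ were non-zero, with smallest size $j$, the Taylor term of degree $j$ in (\ref{tangent}) would give $\sum_{|S|=j}\nu_S\ell_S=0$, contrary to Lemma~\ref{forms}. Thus $\dot\bp=\0$.

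By analyticity, the differential is injective at $\{\bth,\bp(\bth)\}$ for almost every $\bth$. The rational map $\bPsi$ is injective on a small ball around such a point, and its inverse there is semialgebraic.
\end{proof}

\begin{corollary}
For $m>d$, we have $m-d+2\le k^*(d,m)\le2^{m-d+4}$, and the upper bound is attained within a factor of eight when $d=1$. Over any collection of pairs $(d,m)$, the order $k^*(d,m)$ is bounded if and only if $m-d$ is bounded above.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{barrier} with $k^*(d,m)\le8$ for $m\le d$.
\end{proof}

In particular, eight moments give a closed-form estimator for $m\le d$, and cannot give one for $m\ge d+7$.

\section{Further Consequences}\label{further}

\subsection{Constraints and efficient estimation}

Under full column rank, Corollary~\ref{ident} shows that permutations are the only source of non-identifiability. The strict ordering of $\btau$ proposed by \citet{WAAG23} therefore yields an identifiable model. So does the lexicographic ordering of the columns of $\bD$, which excludes no distribution because these columns are distinct. It covers the case $\btau=\0$, $\bG=\bI_m$ studied by \citet{GA12}. Standard likelihood asymptotics are also available.

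\begin{corollary}
If $\bB$ has rank $m$, the Fisher information ${\cal I}(\bth)$ is non-singular. Round the free entries of the estimator of Theorem~\ref{main}(b) to multiples of $n^{-1/2}$, and apply one Fisher scoring step to obtain $\tilde\bth$. Then, for suitable random permutation matrices $\bP_n$,
\[
n^{1/2}(\tilde\bth_{\bP_n}-\bth)\longrightarrow{\cal N}\{\0,{\cal I}(\bth)^{-1}\}\quad\text{in distribution}.
\]
\end{corollary}

\begin{proof}
Density (\ref{pdf}) is positive and smooth in $\bth$. Its score is the conditional expectation, given $\bY$, of the score of $(\bV,\bY)$, which is a quadratic polynomial. The score therefore has locally bounded fourth moments, and ${\cal I}$ is continuous.

Suppose that ${\cal I}(\bth)\dot\bth=\0$ with $\dot\bth\ne\0$. Then all moments have zero derivative in the direction $\dot\bth$, so $\bmu^{(8)}(\bth+x\dot\bth)-\bmu^{(8)}(\bth)=O(x^2)$. Use the exact moments of $\bth+x\dot\bth$ as input, and apply Theorem~\ref{main}(a) at both points with $\varepsilon=1/3$ and a small fixed $\zeta$. This gives $\dist(\bth+x\dot\bth,\bth)=O(x^2)$. But the columns of $\bB$ are distinct, so this distance equals $|x|\,\|\dot\bth\|$ for small $x$, a contradiction.

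In a model with a smooth positive density and continuous non-singular information, one scoring step from a discretized root-$n$ consistent estimator is asymptotically ${\cal N}(\0,{\cal I}^{-1})$. This is Le Cam's one-step theorem; see \citet[Sections~2.1 and 2.5]{BKRW93}. Apply it to $\hat\bth_{\bP_n}$, where $\bP_n$ attains $\dist(\hat\bth,\bth)$, and note that rounding and scoring commute with permutations.
\end{proof}

\subsection{The size of the condition number}

The selection probability $G(\btau)$ is often exponentially small in $m$, but it does not enter $\kappa$. The only terms of $\kappa$ whose size is not evident are the $p_S$.

\begin{proposition}
With $\bQ=\bG^{-1}$, we have $p_S\ge\exp\{-\E(\bV_S\T\bQ_{SS}\bV_S)/2\}\big/\prod_{i\in S}\E V_i$. Moreover, $\int|\partial f/\partial\tau_i|\le2p_i$ and $\int|\partial f/\partial\Gamma_{ij}|\le2p_{ij}$.
\end{proposition}

\begin{proof}
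The function $\log q_S(\bx)+\bx\T\bQ_{SS}\bx/2$ is an affine function plus the logarithm of a Laplace transform, so it is convex. Therefore,
\[
\log p_S\ge\log q_S(\bx)-\bx\T\nabla\log q_S(\bx)-\bx\T\bQ_{SS}\bx/2 .
\]
Average over $\bx=\bV_S$. Integration by parts shows that the middle term contributes $|S|$. Also $\E\log q_S(\bV_S)\ge-\sum_{i\in S}(1+\log\E V_i)$, because independent exponential variables maximize the entropy for given means. This proves the first bound.

By (\ref{pdf}) and Plackett's identity, the derivatives of $G(\btau)f$ in $\tau_i$ and $\Gamma_{ij}$ are non-negative. They integrate to $G_i(\btau)$ and $G_{ij}(\btau)$, which gives the other two bounds.
\end{proof}

For example, suppose that $|\tau_i|\le c$, $Q_{ii}\le c$ and $Q_{ii}-\sum_{j\ne i}|Q_{ij}|\ge1/c$ for all $i$, as for independent or first-order autoregressive latent variables. Integration by parts gives $\E[V_i\{\bQ(\bV-\btau)\}_i]=1$. At the index that maximizes $\rho^2=\E V_i^2$, this yields $\rho^2/c\le1+2c^2\rho$. Hence, the $p_i$ and $p_{ij}$ are bounded below uniformly in $m$.

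Some dependence on these quantities is unavoidable. If $p_{ij}\le p$ while $\Gamma_{ij}$ moves through an interval of length $x$, the distribution moves by at most $px$ in total variation. Of the order of $1/(px)$ observations are then needed to tell the endpoints apart. The same holds for $p_i$ and $\tau_i$.

\section{Discussion}

When the skewness matrix has full column rank, the SUN can be fitted without restricting $\btau$ or $\bG$, without knowing $m$, and without a starting value. A constraint on the order of the latent variables is needed only to report the result. When $m$ exceeds $d$ by a large amount, Theorem~\ref{barrier} shows that a method based on low-order moments has to use non-algebraic operations, such as the evaluation of normal integrals.

Several points remain open. We have not tried to optimize the exponent $C$ or the order eight, and we report no simulations. Eighth sample moments are highly variable, so in moderate samples the estimator is probably best used to start a likelihood iteration. Theorem~\ref{barrier}(b) is local and does not supply a polynomial-time algorithm, and the exact growth of $k^*(d,d+r)$ in $r$ is unknown for large $d$. Finally, identity (\ref{gauss}) is specific to the normal distribution, so the unified skew-$t$ and the wider skew-elliptical class will require other operators.

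\end{document}
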